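# 随机列文伯格-马夸尔特算法全局收敛性的一个确定性证明

Claude

*Autonomous unpublished manuscript*

# A Deterministic Proof of Global Convergence for the Stochastic Levenberg–Marquardt Algorithm

**[摘要]**：本文给出周宏宇关于随机列文伯格-马夸尔特（SLM）算法全局收敛定理的一个简短证明。证明不使用概率工具，结论对满足规模条件的任意子集序列均成立。

**[关键词]**：列文伯格-马夸尔特算法，随机参数子集，全局收敛

**[ABSTRACT]**: Zhou's stochastic Levenberg–Marquardt (SLM) algorithm trains a neural network by moving a random subset of its parameters at each step. Its convergence theorem says that the lower limit of the gradient norms is almost surely zero. The original proof uses a variance estimate, Chebyshev's inequality and a submartingale. We give a short proof that uses no probability. The size of a subset is an integer, so the algorithm's own size rule selects every parameter whenever the damping times the squared gradient norm is large. The theorem therefore holds for every admissible sequence of subsets. A separate short argument shows that the whole gradient sequence tends to zero.

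**[Key words]**: Levenberg–Marquardt algorithm, random parameter subsets, global convergence

## 1. Introduction

Neural networks for regression and for differential equations are often trained by least squares. The Levenberg–Marquardt (LM) algorithm [1] is a standard method for such problems, but each step solves a linear system in all the parameters. To lower this cost, Zhou [2] introduced the stochastic LM (SLM) algorithm, which restricts each step to a random subset of parameters of a prescribed minimum size. The main theorem of that work [2, Theorem 4.1] states that $\liminf_k\|\nabla f(x^k)\|=0$ almost surely.

The proof in [2], the only one we know of, follows the pattern that Bandeira, Scheinberg and Vicente [3] developed for trust-region methods with random models. Three lemmas show that the damping parameter diverges, that the ratio test eventually holds, and that the sampled gradient norm is accurate with probability above one half. A submartingale argument then gives a contradiction. Probabilistic analyses of related LM and subspace methods can be found in [4, 5, 6].

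In this paper, we replace that argument by one deterministic lemma. The observation behind it is that the size rule of [2] forces the full parameter set at every iteration where the proof needs a successful step. No moments, tail bounds or martingales are required, nor is the divergence of the damping parameter. The assumptions are not strengthened, and "almost surely" improves to "always".

The remaining ingredients are known. Bounding the damping and counting successful steps is the classical trust-region argument [7, Chapter 6]. The view of the LM model as an upper bound for the objective is developed by Marumo, Okuno and Takeda [8]. The closest precedents for avoiding probability concern methods that sample data rather than parameters. In [9, 10] the sample eventually becomes full and stays full, and in [11] its size gives a deterministic error bound. Our contribution is to notice that SLM, without modification, also admits a deterministic analysis.

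Section 2 states the training problem and Section 3 recalls the algorithm. Section 4 contains the proof, followed by a strengthening and remarks on its scope. Section 5 concludes.

## 2. Least Squares Training

Consider a network with parameters $x\in\mathbb R^d$ and residuals $r_1(x),\dots,r_M(x)$ at the training points. Training means solving

$$\min_{x\in\mathbb R^d} f(x):=\tfrac12\|r(x)\|^2,\qquad r=(r_1,\dots,r_M)^\top. \tag{2.1}$$

With $J$ the Jacobian of $r$, the gradient of $f$ is $g=J^\top r$, and the Gauss–Newton matrix is $\mathbf H=J^\top J\succeq0$. The architecture of the network plays no role below.

## 3. Methodology

**Notations.** Vectors carry the Euclidean norm and matrices the spectral norm. For $\mathcal F\subseteq\{1,\dots,d\}$, the subscript $\mathcal F$ selects a subvector or a principal submatrix. At an iterate $x^k$ with damping parameter $\mu^k>0$, we write

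$$g^k=g(x^k),\qquad \mathbf H^k=\mathbf H(x^k),\qquad t_k=\mu^k\|g^k\|^2 .$$

### 3.1. LM step on a subset

The LM model at $x^k$ is

$$m_k(x^k+h)=f(x^k)+(g^k)^\top h+\tfrac12h^\top\mathbf H^kh+\tfrac12\mu^k\|h\|^2. \tag{3.1}$$

Given a subset $\mathcal F_k$, the step $h^k$ minimizes (3.1) over the vectors $h$ that vanish outside $\mathcal F_k$. It is judged by the ratio

$$\rho_k=\frac{f(x^k)-f(x^k+h^k)}{m_k(x^k)-m_k(x^k+h^k)}. \tag{3.2}$$

### 3.2. Stochastic LM algorithm

In our notation, the minimum subset size prescribed in [2, Eq. (4.16)] is

$$\beta_k=\begin{cases}d\sqrt{1-\dfrac1{2t_k^2}}&\text{if }2t_k^2\ge1,\\[1mm]0&\text{otherwise.}\end{cases} \tag{3.3}$$

**Algorithm 1** (SLM, Algorithm 2 of [2]). Fix $x^0\in\mathbb R^d$, $\mu^0>0$, $\mu_{\min}>0$, $\gamma>1$, $0<\eta_1\le1$ and $\eta_2>0$. For $k=0,1,2,\dots$:

1. Draw a subset $\mathcal F_k$ with $|\mathcal F_k|\ge\beta_k$ and compute $h^k$.
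2. If $\|g^k_{\mathcal F_k}\|^2\ge\eta_2/\mu^k$ and $\rho_k\ge\eta_1$, the iteration *succeeds*. Set $x^{k+1}=x^k+h^k$ and $\mu^{k+1}=\max\{\mu^k/\gamma,\mu_{\min}\}$.
3. Otherwise the iteration *fails*. Set $x^{k+1}=x^k$ and $\mu^{k+1}=\gamma\mu^k$.

A *run* is any sequence generated in this way, however the subsets are chosen. The analysis in [2] implicitly takes $\eta_1<1$ (see its Eq. (4.11)). Remark 4.1 settles the values $\eta_1>1$.

## 4. Convergence Analysis

### 4.1. assumptions

The hypotheses are those of [2], except that we do not need $f$ to be bounded above.

**Assumption 4.1.** *With the convention $1/0=\infty$, every step satisfies*

$$m_k(x^k)-m_k(x^k+h^k)\ge\frac14\|g^k_{\mathcal F_k}\|^2\min\Big\{\frac1{\mu^k},\frac1{\|\mathbf H^k_{\mathcal F_k}\|}\Big\}, \tag{4.1}$$

$$\|h^k\|\le 2\|g^k_{\mathcal F_k}\|/\mu^k. \tag{4.2}$$

**Assumption 4.2.** *Each $r_i$ has an $L$-Lipschitz gradient, and $\|\mathbf H(x)\|\le c$ for all $x\in\mathbb R^d$.*

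By (4.1), the denominator of $\rho_k$ is positive whenever the gradient test in step 2 holds. Hence $f(x^k)$ is nonincreasing.

### 4.2. first order global convergence

Define

$$\Lambda=c+\sqrt M\,L\,\|r(x^0)\|,\qquad C=\max\{\sqrt d,\eta_2\}.$$

The following lemma gives a condition for success that does not depend on the draw.

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, iteration $k$ succeeds whenever $\mu^k\ge\Lambda$ and $t_k\ge C$.*

*Proof.* **Gradient test.** Since $t_k^2\ge d$, and $\sqrt s\ge s$ on $[0,1]$,

$$|\mathcal F_k|\ge\beta_k\ge d\Big(1-\frac1{2d}\Big)=d-\frac12 .$$

So $\mathcal F_k=\{1,\dots,d\}$, and $\mu^k\|g^k_{\mathcal F_k}\|^2=t_k\ge\eta_2$.

**Ratio test.** By Assumption 4.2, $\|J\|\le\sqrt c$, so $r$ is $\sqrt c$-Lipschitz. Also $J$ is $\sqrt M L$-Lipschitz, and $\|r(x^k)\|\le\|r(x^0)\|$. Thus, for every $y$,

$$\|g(y)-g^k\|=\big\|J(y)^\top\big(r(y)-r(x^k)\big)+\big(J(y)-J(x^k)\big)^\top r(x^k)\big\|\le\Lambda\|y-x^k\|. \tag{4.3}$$

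Integrating along the step, and then using $\mu^k\ge\Lambda$ and $\mathbf H^k\succeq0$, we get

$$f(x^k+h^k)\le f(x^k)+(g^k)^\top h^k+\tfrac\Lambda2\|h^k\|^2\le m_k(x^k+h^k).$$

Since $f(x^k)=m_k(x^k)$, this gives $\rho_k\ge1\ge\eta_1$. □

We can now prove the main theorem of [2].

**Theorem 4.1** (Global convergence of SLM)**.** *Under Assumptions 4.1 and 4.2, every run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g(x^k)\|=0 .$$

*In particular, this holds almost surely when the subsets are random, whatever their distribution.*

*Proof.* Suppose that $\|g^k\|^2\ge\varepsilon>0$ for all $k\ge k_0$. By Lemma 4.1, an iteration $k\ge k_0$ can fail only if $\mu^k<K:=\max\{\Lambda,C/\varepsilon\}$. Induction on the update rule gives

$$\mu^k\le\kappa:=\max\{\mu^{k_0},\mu_{\min},\gamma K\}\qquad\text{for all }k\ge k_0.$$

Each failure multiplies $\mu^k$ by $\gamma$, so infinitely many iterations succeed. We also have $\|\mathbf H^k_{\mathcal F_k}\|\le c\le\kappa$. At each success with $\mu^k\le\kappa$, the two tests and (4.1) therefore yield

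$$f(x^k)-f(x^{k+1})\ge\frac{\eta_1}{4\kappa}\|g^k_{\mathcal F_k}\|^2\ge\frac{\eta_1\eta_2}{4\kappa^2}. \tag{4.4}$$

A nonnegative, nonincreasing sequence cannot drop by a fixed positive amount infinitely often. This is a contradiction. □

The proof of the theorem of [2] is now complete. It does not depend on anything that follows.

### 4.3. convergence of the whole gradient sequence

Lemma 4.1 also gives a stronger conclusion than the one in [2]. For an almost sure analogue in the trust-region setting, see [3, Theorem 4.3].

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, every run of Algorithm 1 satisfies $\|g(x^k)\|\to0$.*

*Proof.* Since $\|g^k\|^2=t_k/\mu^k$, it suffices to show that $\mu^k\to\infty$ and that $t_k$ is bounded.

For the first claim we argue as in [3, Lemma 3.1]. Fix any $\kappa>c$. The estimate (4.4) holds at every success with $\mu^k\le\kappa$, so there are only finitely many of these. From some index on, $\mu^k\le\kappa$ therefore implies $\mu^{k+1}=\gamma\mu^k$, while $\mu^k>\kappa$ implies $\mu^{k+1}>\kappa/\gamma$. So $\mu^k>\kappa/\gamma$ for all large $k$. As $\kappa$ is arbitrary, $\mu^k\to\infty$.

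For the second claim, note that $\|g^k\|^2\le G:=c\|r(x^0)\|^2$. Choose $K\ge\max\{\Lambda,\gamma\mu_{\min}\}$ so large that $(1+2\Lambda/K)^2\le\gamma$. There are three cases.

- If $\mu^k<K$, then $t_{k+1}\le\gamma KG$.
- If $\mu^k\ge K$ and the iteration fails, then $t_{k+1}=\gamma t_k<\gamma C$ by Lemma 4.1.
- If $\mu^k\ge K$ and the iteration succeeds, then $\mu^{k+1}=\mu^k/\gamma$. By (4.2) and (4.3), $\|g^{k+1}\|\le(1+2\Lambda/K)\|g^k\|$. Hence $t_{k+1}\le t_k$.

It follows that $t_k\le\max\{t_0,\gamma KG,\gamma C\}$ for all $k$. □

### 4.4. scope of the result

**Remark 4.1** (The range of $\eta_1$). Both theorems extend to $1<\eta_1<2$. Let $p_k$ be the denominator in (3.2). Because $h^k$ minimizes the model on a subspace,

$$-(g^k)^\top h^k=(h^k)^\top(\mathbf H^k+\mu^k\mathbf I)h^k=2p_k\ge\mu^k\|h^k\|^2 .$$

The descent inequality in the proof of Lemma 4.1 then gives $\rho_k\ge2-\Lambda/\mu^k$. It is thus enough to replace $\Lambda$ by $\Lambda/(2-\eta_1)$.

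For $\eta_1\ge2$ the conclusion is false. Take $d=M=1$, $r(x)=\sin x$ and $x^0=\pi/6$. Every trial step from $x^0$ lies in $(-\tan(\pi/6),0]$, so every trial point lies in $(-\pi/4,\pi/4)$, where $f$ is strictly convex. Each nonzero step then has $\rho_k<2$, and the algorithm never leaves the nonstationary point $x^0$.

**Remark 4.2** (The size rule). The proof relies on (3.3) as a lower bound on $|\mathcal F_k|$. It therefore covers the practical choice in [2, Section 5], which uses $2d/3$ when (3.3) gives zero. It does not cover a variant that ignores (3.3) and always samples a fixed fraction of the parameters. That variant also lies outside [2, Theorem 4.1].

**Remark 4.3** (The meaning of convergence). As in [2, Eq. (4.21)], convergence to stationarity refers to the gradients. The assumptions do not guarantee that a stationary point exists, as $r(x)=2+\tanh x$ shows.

## 5. Conclusion

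The global convergence of SLM follows from its subset size rule and does not depend on randomness. If the gradient stayed away from zero, large damping would force a successful step in all parameters. The damping would then remain bounded, and the objective would fall by a fixed amount infinitely often. Since the argument applies to every run, the subsets may equally be chosen cyclically, greedily or by layers, as long as their sizes respect (3.3).
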